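# Fill the Valleys: Unimodal Noise Is Near-Optimal in Approximate Differential Privacy with Euclidean Sensitivity and Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound what multimodal noise can gain over unimodal noise under $(\varepsilon,\delta)$-differential privacy (DP), for $\mathbb R^d$-valued queries whose sensitivity and error are measured in the Euclidean norm. In every dimension and for every $\varepsilon$, no additive noise improves on the best unimodal noise by more than a fraction $14\delta$ in amplitude or $30\delta$ in power. The proof rests on a rearrangement inequality. Leveling the valleys of a noise density makes the error stochastically smaller and at most triples $\delta$, at all $\varepsilon$ simultaneously. For scalar queries the factor is two, and no smaller factor is possible in any dimension. The Euclidean assumption cannot be dropped: for sensitivity and error in the maximum norm, with $\varepsilon$ proportional to $d$, multimodality can be worth a factor in $\delta$ that is exponential in $d$.

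## 1 Introduction

Differential privacy (Dwork et al., 2006a,b) limits what a published statistic reveals about any one individual. A randomized algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P[\mathcal A(D)\in A]\le e^\varepsilon\,\mathbb P[\mathcal A(D')\in A]+\delta$$
for all events $A$ and all neighboring databases $D,D'$.

We consider *additive noise mechanisms* $\mathcal A(D)=q(D)+X$. The query $q$ takes values in $\mathbb R^d$, and all that is known about it is its Euclidean sensitivity, which we scale to $1$. The noise $X$ is then $(\varepsilon,\delta)$-DP exactly when its *privacy profile*
$$\delta_X(\varepsilon)=\sup_{\|t\|\le1}\ \sup_A\ \big(\mathbb P[X\in A]-e^\varepsilon\,\mathbb P[X+t\in A]\big),\qquad \varepsilon\ge0,$$
is at most $\delta$.

A *loss* is a nondecreasing function $c:[0,\infty)\to[0,\infty]$ of the error $\|X\|$. The choices $c(r)=r$ and $c(r)=r^2$ give the noise amplitude and the noise power. We call a noise *unimodal* if it is a mixture of uniform distributions on balls centered at the origin. Equivalently, it has a radially nonincreasing density, apart from a possible atom at the origin. We write $L(\varepsilon,\delta)$ for the infimum of $\mathbb E\,c(\|X\|)$ over all $(\varepsilon,\delta)$-DP noises, and $L^{\rm u}(\varepsilon,\delta)$ for the infimum over the unimodal ones.

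For $\delta=0$ the two values agree, because staircase densities are optimal. This is known for scalar queries (Soria-Comas and Domingo-Ferrer, 2013; Geng and Viswanath, 2016) and for vector queries (Kulesza et al., 2025; Melbourne et al., 2026).

For $\delta>0$, most designs are unimodal by assumption (Balle and Wang, 2018; Geng et al., 2019; Joseph et al., 2025). The assumption has been justified in two limits: for $d=1$ as $\varepsilon,\delta\to0$ (Geng et al., 2020), and for the noise power as $d\to\infty$ with $\varepsilon$ fixed and $\delta$ small enough (Wei et al., 2026). Away from these limits it has a cost, since Selvi et al. (2025) found optimal scalar noises with many modes. Building on this, Liu et al. (2026) propose multimodal Gaussian mixtures and report large gains for $\varepsilon\ge1$. They also point out that the role of unimodality in higher dimensions is unknown.

We show that the cost is of order $\delta$ at most, uniformly in $d$ and $\varepsilon$:
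$$L\ge(1-14\delta)\,L^{\rm u}\ \ \text{for the amplitude},\qquad L\ge(1-30\delta)\,L^{\rm u}\ \ \text{for the power}.\tag{1}$$
At $\delta=10^{-5}$, multimodality can thus save at most $0.014\%$ of the amplitude and $0.03\%$ of the power. For every loss, we also show that $L^{\rm u}(\varepsilon,3\delta)\le L(\varepsilon,\delta)$. We know of no earlier bounds of this kind that hold across all dimensions and privacy regimes.

Section 2 explains the idea and its scope. Section 3 defines leveled noise and states its guarantees. Section 4 shows what multimodality does gain, and Section 5 concludes. The proofs are in the appendices.

## 2 Motivation, Scope, and Limitations

A multimodal noise has to be checked against every shift $\|t\|\le1$, because the longest shift need not be the worst. For a unimodal noise, one shift of length $1$ suffices. Our results therefore reduce noise design, up to an error of order $\delta$, to a problem with one monotone function of the radius and one privacy constraint.

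The usual way to make a density unimodal is to sort its values by symmetric decreasing rearrangement. This is ill suited to $\delta>0$. Fine holes in the step next to a tall, narrow peak cost little privacy. Sorting closes the holes by shortening the step, which leaves the peak exposed.

We instead average each valley with the ridge that follows it. This operation is classical: it is the level function of Halperin (1953) and the monotone projection of Grenander (1956). Our contribution is to show that it respects privacy. Outside the unit ball, it does not increase the privacy violation at all. Near the origin it can, but the increase is paid for by the constraint at one *shorter* shift. Neither step depends on the dimension.

The results have limitations. They use all shifts in the unit ball, so they do not cover noise tailored to integer-valued queries. They require the loss to depend only on $\|X\|$. They show that unimodal noise is nearly optimal, not that it is exactly optimal. Finally, (1) concerns a single release; composition is treated separately in Corollary 3.7.

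## 3 Leveled Noise

Let $B_r$ be the ball of radius $r$ around the origin and $|B_r|$ its volume.

**Definition 3.1 (leveled and capped densities).** Let $X$ have a density, and let $F(r)=\mathbb P[\|X\|\le r]$. Regard $F$ as a function of the volume $|B_r|$, and let $G$ be its least concave majorant in that variable. The *leveled density* is $x\mapsto g(\|x\|)$, where $g(r)$ is the right derivative of $G$ with respect to volume. For $\varepsilon\ge0$, the *capped density* is the normalization of
$$\bar g=\min\{g,\ e^\varepsilon g(1)\}.$$

For a density that is constant on finitely many shells, leveling is simple. Whenever a shell is denser than its inner neighbor, merge the two and spread their mass uniformly.

**Theorem 3.2 (leveling inequality).** *Let $d\ge1$ and let $X$ be any noise on $\mathbb R^d$.*

*(i) There is a unimodal noise $Y$ with $\mathbb P[\|Y\|>r]\le\mathbb P[\|X\|>r]$ for all $r\ge0$ and*
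$$\delta_Y(\varepsilon)\le\delta_X(\varepsilon)+\min\big\{2\delta_X(\varepsilon),\ \mathbb P[\|X\|\le1]\big\}\qquad\text{for all }\varepsilon\ge0.$$
*If $d=1$, then also $\delta_Y(\varepsilon)\le2\delta_X(\varepsilon)$ for all $\varepsilon\ge0$.*

*(ii) If $X$ is $(\varepsilon,\delta)$-DP with $\delta<1/2$, there is a unimodal noise $Y'$ with*
$$\delta_{Y'}(\varepsilon)\le\frac{\delta}{1-2\delta}\qquad\text{and}\qquad \mathbb P[\|Y'\|>r]\le\frac{\mathbb P[\|X\|>r]}{1-2\delta}\quad\text{for all }r\ge0.$$

*If $X$ has a density, then $Y$ and $Y'$ can be given the leveled and the capped density, respectively.*

Neither noise depends on the loss, and $Y$ does not depend on $\varepsilon$. For every loss and $\delta<1/2$, we obtain
$$L^{\rm u}(\varepsilon,3\delta)\le L(\varepsilon,\delta)\qquad\text{and}\qquad(1-2\delta)\,L^{\rm u}\Big(\varepsilon,\frac{\delta}{1-2\delta}\Big)\le L(\varepsilon,\delta).\tag{2}$$

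The second bound overshoots $\delta$ by about $2\delta^2$. To remove the overshoot, we mix in a small amount of a more private noise, supplied by the next lemma.

**Lemma 3.3.** *Let $Y_1,Y_2$ be independent copies of a unimodal $(\varepsilon,h)$-DP noise that has a density. Then $2(Y_1+Y_2)$ is unimodal and $(\varepsilon,\,h/2+h^2)$-DP.*

**Theorem 3.4 (price of unimodality).** *For all $d\ge1$, $\varepsilon\ge0$ and $\delta\in(0,1)$,*
$$L(\varepsilon,\delta)\ge(1-14\delta)\,L^{\rm u}(\varepsilon,\delta)\ \text{ if }c(r)=r,\qquad L(\varepsilon,\delta)\ge(1-30\delta)\,L^{\rm u}(\varepsilon,\delta)\ \text{ if }c(r)=r^2.$$

By a standard averaging argument (cf. Geng and Viswanath, 2016), it does not help to let the noise depend on the query value.

**Corollary 3.5.** *Let $\mathcal M$ be a randomized map from $\mathbb R^d$ to $\mathbb R^d$ that satisfies the $(\varepsilon,\delta)$-DP inequality for all inputs at distance at most $1$. Then Theorem 3.4 holds with $\sup_z\mathbb E\,c(\|\mathcal M(z)-z\|)$ in place of $L(\varepsilon,\delta)$.*

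Within the unimodal class, the search can be narrowed further. A *ball staircase* is a density proportional to $\sum_{k\in\mathbb Z}e^{-k\varepsilon}\mathbf 1_{B_{r_k}}$, where $0\le r_k\le r_{k+1}$.

**Proposition 3.6.** *For $\varepsilon>0$ and every loss, $L^{\rm u}(\varepsilon,\delta)$ is unchanged if the infimum is restricted to mixtures of two components, each of which is a ball staircase or the point mass at the origin.*

Hence the staircase shape, with steps of variable width, remains optimal for $\delta>0$ up to the errors in (1) and (2).

Liu et al. (2026) stress that a mechanism should also compose well. Leveling controls the whole privacy profile, so it gives guarantees under composition and under zero-concentrated DP (zCDP; Bun and Steinke, 2016).

**Corollary 3.7.** *Let $X$ have a density, and let $Y$ have its leveled density.*

*(i) If $X$ is $\rho$-zCDP, then $Y$ is $3\rho$-zCDP.*

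*(ii) Suppose that answering any $k$ queries of sensitivity $1$ with independent copies of $X$ is $(\varepsilon,\delta)$-DP. Then answering $k$ such queries with independent copies of $Y$, even adaptively, is $(\varepsilon,\ \delta+k\,\mathbb P[\|X\|\le1])$-DP.*

By (ii), leveling is almost free under composition if the noise rarely falls in the unit ball, as is typical in high dimensions.

## 4 Gains from Multimodality

### 4.1 Gains within Euclidean geometry

The slack in (2) cannot be removed.

**Proposition 4.1.** *Fix $d\ge1$, $C\ge1$ and $\kappa\ge0$ with $C+\kappa<2$. For every sufficiently small $\delta>0$, there are $\varepsilon>0$ and a loss such that*
$$L(\varepsilon,\delta)<(1-\kappa\delta)\,L^{\rm u}(\varepsilon,C\delta).$$

Let $C_d$ be the smallest constant such that $L^{\rm u}(\varepsilon,C_d\delta)\le L(\varepsilon,\delta)$ for all losses and all $\varepsilon,\delta$. Theorem 3.2 and Proposition 4.1 give
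$$C_1=2,\qquad 2\le C_d\le3\quad(d\ge2).$$
Proposition 4.1 also shows that the prefactor $1-2\delta$ in (2) cannot be replaced by $1-o(\delta)$.

### 4.2 Gains beyond Euclidean geometry

Now suppose that each coordinate of the query has sensitivity $1$, so that the shifts range over $\|t\|_\infty\le1$. Balls are no longer the natural shapes, so we enlarge the unimodal class. Call a noise *centrally unimodal* if it is a mixture of uniform distributions on compact convex sets that are symmetric about the origin. This includes all even log-concave densities.

**Theorem 4.2 (separation for the cube).** *Let the shifts range over $\|t\|_\infty\le1$, let $\varepsilon=0.459\,d$, and let $d$ be sufficiently large.*

*(i) There is an $(\varepsilon,\,2e^{-2d/10^6})$-DP noise $X$ with $\mathbb E\|X\|_\infty\le1.5+e^{-d/1000}$.*

*(ii) Every centrally unimodal $(\varepsilon,10^{-6})$-DP noise $Y$ has $\mathbb E\|Y\|_\infty>1.501$.*

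The gain in loss is small, and we have not optimized the constants. But it is not $O(\delta)$, and no subexponential factor in $\delta$ makes up for it. The example was suggested by the fact that worst-case noise for binary-input channels is multimodal (Shamai and Verdú, 1992).

### 4.3 Comparison with reported gains

Our results are compatible with the theorems of Liu et al. (2026), which show that mixtures beat the Gaussian mechanism for large $\varepsilon$. They imply that almost all of any such gain is also available to unimodal noise. Some of the reported numerical gains, however, are too large for any noise.

**Proposition 4.3.** *Let $d=1$, and let $n\ge2$ be an integer with $n(n-1)\ge e^\varepsilon$. Every $(\varepsilon,\delta)$-DP noise has $\mathbb E|X|\ge(1-\delta)/n$.*

At $(\varepsilon,\delta)=(5,10^{-5})$, the choice $n=13$ gives $\mathbb E|X|\ge0.076$, and the pure-DP staircase attains $0.083$. For these parameters, Table 2 of Liu et al. (2026) reports an improvement of $81.07\%$ over a benchmark whose amplitude is at most $1/\varepsilon=0.2$. That would be an amplitude below $0.038$, which no $(5,10^{-5})$-DP noise has.

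## 5 Conclusions

With Euclidean sensitivity and error, multimodality lowers the noise amplitude and power by a fraction $O(\delta)$ at most, in all dimensions and privacy regimes. For any loss, it is worth at most a factor of three in $\delta$. Both statements fail for the cube.

We have not determined $C_d$ for $d\ge2$, and the constants $14$ and $30$ are unlikely to be sharp. It also remains open which other norms, in particular the $l_1$-norm, admit a dimension-free bound.

## A Notation

We write $\alpha=e^\varepsilon$ and $z^+=\max\{z,0\}$. The first coordinate vector is $e_1$, and $U$ is uniform on the unit sphere, so $U=\pm1$ when $d=1$. We identify a radial function with the corresponding function of the radius. For integrable $\varphi\ge0$ and $\tau\ge0$, let
$$H_\tau(\varphi)=\int\big(\varphi(x)-\alpha\,\varphi(x+\tau e_1)\big)^+\,dx.$$
The functional $H_\tau$ is subadditive and positively homogeneous. It satisfies $H_\tau(\varphi)\le\int\varphi$ and $H_\tau(\varphi*\psi)\le H_\tau(\varphi)\int\psi$ for $\psi\ge0$. The privacy profile of a radial density $\varphi$ is $\sup_{\tau\le1}H_\tau(\varphi)$.

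The identity $(y-\alpha z)^+=\int_0^\infty\mathbf 1[y>v,\ z\le v/\alpha]\,dv$ for $y,z\ge0$ gives
$$H_\tau(\varphi)=\int_0^\infty\big|\{\varphi>v\}\setminus(\{\varphi>v/\alpha\}-\tau e_1)\big|\,dv.\tag{3}$$
The overlap of two balls is nonincreasing in the distance between their centers. This has two consequences. First, for radially nonincreasing $\varphi$, (3) is nondecreasing in $\tau$, so the privacy profile is $H_1(\varphi)$. Second, convolutions of radially nonincreasing densities are radially nonincreasing.

## B Proofs for Section 3

### B.1 Proof of Theorem 3.2

Assume first that $X$ has a density, and let $f$ be its average over all orthogonal transformations. Averaging preserves $F$. By convexity (cf. Wei et al., 2026, Lemma 3.3),
$$H_\tau(f)\le\delta_X(\varepsilon)\qquad(0\le\tau\le1).\tag{4}$$

The majorant $G$ is continuous and increases from $0$ to $1$. Hence $g$ is a right-continuous, radially nonincreasing probability density. Since $G\ge F$, it satisfies the tail bound in (i).

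Call $r$ a *contact radius* if $G(r)=F(r)$. The contact radii form a closed set that contains $0$. We call the open intervals of its complement *blocks*. On a block, $G$ is affine in the volume, so $g$ is constant. Every block is bounded: on an unbounded block, $G$ would be constant and equal to the value of $F$ at the left endpoint, which forces $F=G$ there.

We use two intermediary results.

**Lemma B.1.** *If $\psi$ is bounded, measurable, radial and nondecreasing on each block, then $\int\psi g\le\int\psi f$.*

*Proof.* The absolutely continuous functions $F$ and $G$ have equal derivatives almost everywhere on $\{F=G\}$, so $f=g$ almost everywhere there. On each block, $f$ and $g$ have the same mass. The inequality $G\ge F$ says that, within the block, the radius is stochastically smaller under $g$ than under $f$. Summing over blocks gives the claim. ∎

**Lemma B.2.** *If $b$ is a contact radius and $0<\tau\le b$, then*
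$$\int_{\|x+\tau e_1\|>b}\big(g(x)-\alpha\,g(x+\tau e_1)\big)^+dx\le H_\tau(f).$$

*Proof.* Let $\pi(r,s)=\mathbf 1[s>b,\ g(r)>\alpha g(s)]$, and define
$$p_{\rm out}(r)=\mathbb E\,\pi\big(r,\|re_1+\tau U\|\big),\qquad p_{\rm in}(s)=\mathbb E\,\pi\big(\|se_1+\tau U\|,s\big).$$
For every integrable radial $\varphi$, polar coordinates in $x$ and in $x+\tau e_1$ give
$$\int\pi\big(\|x\|,\|x+\tau e_1\|\big)\big(\varphi(x)-\alpha\varphi(x+\tau e_1)\big)dx=\int(p_{\rm out}-\alpha p_{\rm in})\,\varphi.$$
For $\varphi=g$, this is the integral in the lemma. For $\varphi=f$, it is at most $H_\tau(f)$. By Lemma B.1, it remains to show that on each block $p_{\rm out}$ is nondecreasing and $p_{\rm in}$ is nonincreasing.

For $r>0$ and $z\ge0$,
$$\|re_1+\tau U\|>z\iff U_1>\frac{z^2-\tau^2-r^2}{2\tau r}.$$
The derivative of the threshold in $r$ is $-(r^2+z^2-\tau^2)/(2\tau r^2)$. Therefore
$$r\mapsto\mathbb P\big[\|re_1+\tau U\|>z\big]\ \text{ is nondecreasing wherever }\max\{r,z\}\ge\tau.\tag{5}$$
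The same holds with $\ge z$ in place of $>z$.

Fix a block. As $r$ ranges over it, $g(r)$ is constant. So $\pi(r,\cdot)$ is either zero or the indicator of one fixed half-line with endpoint $z\ge b\ge\tau$. By (5), $p_{\rm out}$ is nondecreasing on the block.

Since $b$ is a contact radius, the block lies entirely below or entirely above $b$. In the first case $p_{\rm in}$ vanishes on it. In the second case $s>\tau$ throughout the block, and $\pi(\cdot,s)$ is the indicator of one fixed initial interval, possibly empty. By (5), $p_{\rm in}$ is nonincreasing on the block. ∎

We can now prove the theorem.

**The decomposition.** Let $a$ be the largest contact radius in $[0,1]$, let $b$ be the smallest contact radius in $[1,\infty)$, and put $v=g(1)$. None of these depends on $\varepsilon$. We have
$$g\ge v\ \text{ on }[0,b),\qquad g\le v\ \text{ on }[a,\infty).$$
Recall that $\bar g=\min\{g,\alpha v\}$. Let $m=\int(g-\alpha v)^+$ be the mass removed by the cap. We claim that
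$$H_1(\bar g)\le H_1(f),\qquad m\le2H_a(f),\qquad m\le F(1).\tag{6}$$

For the first bound, suppose that $\bar g(x)>\alpha\bar g(y)$. Then $\bar g(y)<v$, so $\bar g(y)=g(y)$ and $\|y\|\ge b$. Since $\bar g\le g$, it follows that $H_1(\bar g)$ is at most the integral in Lemma B.2 with $\tau=1$.

For the second bound, note that $m=0$ if $a=0$. If $a>0$, apply Lemma B.2 with both the shift and the contact radius equal to $a$. Every $x$ with $x_1>0$ has $\|x+ae_1\|>a$, and hence $g(x+ae_1)\le v$. Thus
$$\frac m2=\int_{x_1>0}\big(g(x)-\alpha v\big)^+dx\le H_a(f).$$

For the third bound, $(g-\alpha v)^+$ vanishes outside $B_a$, so $m\le G(a)=F(a)\le F(1)$.

Subadditivity now gives
$$H_1(g)\le H_1(\bar g)+m\le H_1(f)+\min\{2H_a(f),\,F(1)\}.\tag{7}$$
With (4), this is the general bound in (i).

In the setting of (ii), we have $m\le2\delta<1$. The density $\bar g/(1-m)$ is radially nonincreasing and is bounded by $g/(1-2\delta)$. By (6), its privacy profile at $\varepsilon$ is at most $\delta/(1-2\delta)$. This proves (ii).

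**The factor two for $d=1$.** Write $\delta=\delta_X(\varepsilon)$. For every contact radius $z$ and $\ell>0$,
$$\int_z^{z+\ell}f\le\int_z^{z+\ell}g\le\ell\,g(z).\tag{8}$$
Let $\psi(x)=g(|x|)-\alpha g(|x+1|)$, so that $H_1(g)=\int\psi^+$. The function $\psi$ is nonpositive for $x\le-1/2$ and nondecreasing on $[-1/2,0)$. So there is $\xi\in[0,1/2]$ with $\psi\le0$ on $(-\infty,-\xi)$ and $\psi>0$ on $(-\xi,0)$.

*Case 1: there is no contact radius in $[1-\xi,1]$.* Then $a<1-\xi$, and $g=v$ on $[a,1]$. For $r$ slightly larger than $\xi$, the inequality $\psi(-r)\le0$ reads $g(r)\le\alpha v$. Hence $\{g>\alpha v\}=(-r_0,r_0)$ with $r_0\le\xi$. The radius $r_0$ is a contact radius, because either $r_0=0$ or $g$ is not constant near $r_0$. By (8),
$$m=\int_{-r_0}^{r_0}f-2r_0\alpha v\le\int_{-r_0}^{r_0}f-\alpha\int_a^{a+2r_0}f\le\delta,$$
since the two intervals differ by the shift $a+r_0<1$. Thus $H_1(g)\le H_1(\bar g)+m\le2\delta$.

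*Case 2: there is a contact radius in $[1-\xi,1]$.* Let $\sigma$ be the smallest one, and put
$$E=(\sigma-1,0]\cup\{x>0:\psi(x)>0\}.$$
On the positive half-line, $\mathbf 1_E$ is nondecreasing on each block. The function $\mathbf 1_{E+1}(y)$ equals $0$ for $y\le\sigma$, equals $1$ on $(\sigma,1]$, and equals $\mathbf 1[g(y-1)>\alpha g(y)]$ for $y>1$. As $\sigma$ is a contact radius, it is nonincreasing on each block. Lemma B.1 therefore gives
$$\int_E\psi\le\int_Ef-\alpha\int_{E+1}f+\int_0^{1-\sigma}(g-f)\le\delta+\int_0^{1-\sigma}(g-f).\tag{9}$$
If $\xi=0$, then $\sigma=1$ and $H_1(g)=\int_E\psi\le\delta$.

Suppose that $\xi>0$. Let $a'$ be the largest contact radius in $[0,1-\xi]$, let $r'$ be the smallest contact radius in $[\xi,\infty)$, and put $v'=g(a')=g(1-\xi)$. Then $g=v'$ on $[1-\xi,\sigma)$. Letting $x\downarrow-\xi$ in $\psi(x)>0$ gives $g(\xi-)\ge\alpha v'$. If $r'>\xi$, then $\xi$ lies in a block that ends at $r'$. In either case, $g\ge\alpha v'$ on $(0,r')$. Hence
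$$H_1(g)-\int_E\psi=\int_{1-\sigma}^{\xi}(g-\alpha v')\le\int_{1-\sigma}^{r'}(g-\alpha v').$$
Add this to (9), use $\int_0^{r'}g=\int_0^{r'}f$, and put $\ell=r'-(1-\sigma)$. With (8), we obtain
$$H_1(g)\le\delta+\int_{1-\sigma}^{r'}f-\alpha v'\ell\le\delta+\int_{1-\sigma}^{r'}f-\alpha\int_{a'}^{a'+\ell}f\le2\delta.$$
The last step holds because the two intervals have the same length and their left endpoints lie in $[0,1]$.

**General noise.** Let $X_n=X+Z/n$, where $Z$ is an independent standard Gaussian vector. Then $X_n$ has a density, $\delta_{X_n}\le\delta_X$, and $\limsup_n\mathbb P[\|X_n\|\le1]\le\mathbb P[\|X\|\le1]$.

Apply either construction to $X_n$. Write the result as $R_nV$, where $V$ is uniform on $B_1$ and $R_n\ge0$ is independent of $V$. The tail bounds make $(R_n)$ tight, so a subsequence of $R_nV$ converges weakly to a unimodal noise. The tail bounds pass to the limit at continuity points, and then everywhere by right-continuity. The privacy bounds also pass to the limit, because the supremum over events in the privacy profile equals the supremum over continuous test functions with values in $[0,1]$. ∎

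### B.2 Proof of Lemma 3.3

Let $g$ be the density of $Y_1$. The density $g*g$ is radially nonincreasing, so it suffices to show that $H_{1/2}(g*g)\le h/2+h^2$.

Write $x=(x_1,w)$. On the line with fixed $w$, the set $\{g>v\}$ is a centered interval, say of half-length $\ell_w(v)$. By (3),
$$H_\tau(g)=\iint\min\Big\{2\ell_w(v),\ \big(\tau+\ell_w(v)-\ell_w(v/\alpha)\big)^+\Big\}\,dv\,dw.$$
Let $v_w=\inf\{v>0:\ell_w(v)+\ell_w(v/\alpha)\le1\}$. At $\tau=1$, the minimum equals its second argument for $v<v_w$ and its first argument for $v>v_w$. Let $h_1$ and $h_2$ be the contributions of these two ranges. Then $h_1+h_2=H_1(g)\le\min\{h,1\}$.

Put $g_1(x)=\min\{g(x),v_w\}$ and $g_2=g-g_1$. Then $\int g_2=h_2$. Below height $v_w$, the function $g_1$ has the same level sets as $g$ on each line. Since $(\tfrac12-z)^+\le\tfrac12(1-z)^+$ for $z\ge0$, formula (3) gives $H_{1/2}(g_1)\le h_1/2$.

Finally, $g*g=g_1*(g+g_2)+g_2*g_2$. Therefore
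$$H_{1/2}(g*g)\le\frac{h_1}2(1+h_2)+h_2^2\le\frac{h_1+h_2}2+h_2^2\le\frac h2+h^2.\qquad∎$$

### B.3 Proof of Theorem 3.4

The value $L^{\rm u}(\varepsilon,\delta)$ is finite because Gaussian noise is unimodal. Both bounds are therefore trivial for $\delta>1/8$, so let $\delta\le1/8$.

Let $X$ be $(\varepsilon,\delta)$-DP with finite expected loss. Adding a small Gaussian preserves privacy and changes the expected loss arbitrarily little, so we may assume that $X$ has a density. Let $Y'$ have its capped density. Then $Y'$ is $(\varepsilon,h)$-DP with $h=\delta/(1-2\delta)$, and its expected loss is at most $\mathbb E\,c(\|X\|)/(1-2\delta)$.

Let $Z=2(Y'_1+Y'_2)$ for independent copies of $Y'$. The expected loss of $Z$ is at most $K$ times that of $Y'$. Here $K=4$ for the amplitude, by the triangle inequality, and $K=8$ for the power, because $Y'$ is centered.

Mix $Y'$ and $Z$, giving $Z$ the weight $\lambda=4\delta/(1-4\delta)\le1$. The mixture is unimodal. By Lemma 3.3, its privacy profile at $\varepsilon$ is at most
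$$h\Big(1-\lambda\big(\tfrac12-h\big)\Big)=h\Big(1-\frac{2\delta}{1-2\delta}\Big)\le\delta.$$
Its expected loss is therefore at least $L^{\rm u}(\varepsilon,\delta)$. It follows that
$$\mathbb E\,c(\|X\|)\ge\frac{1-2\delta}{1+(K-1)\lambda}\,L^{\rm u}=\frac{(1-2\delta)(1-4\delta)}{1+4(K-2)\delta}\,L^{\rm u}\ge\big(1-(4K-2)\delta\big)L^{\rm u}.\qquad∎$$

### B.4 Proof of Corollary 3.5

Assume that the supremum is finite. Let $Q_n$ be uniform on $B_n$, and put $X_n=\mathcal M(Q_n)-Q_n$. For $\|t\|\le1$,
$$\mathbb P[X_n\in A]\le\alpha\,\mathbb P[\mathcal M(Q_n+t)-Q_n\in A]+\delta\le\alpha\,\mathbb P[X_n+t\in A]+\delta+o(1),$$
because the total variation distance between $Q_n+t$ and $Q_n$ tends to $0$, uniformly in $t$. The sequence $(X_n)$ is tight. Any weak limit point is an $(\varepsilon,\delta)$-DP noise whose expected loss is at most the supremum. Hence the supremum is at least $L(\varepsilon,\delta)$. ∎

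### B.5 Proof of Proposition 3.6

Let $Y$ be unimodal with finite expected loss. Let $p$ be its atom at the origin and $g$ the density of the remainder, so that $\delta_Y(\varepsilon)=p+H_1(g)$. Write $\{g>v\}=B_{r(v)}$, up to null sets. For $\theta\in[1,\alpha)$, put
$$r_k=r(\theta\alpha^{-k}),\qquad g_\theta=\sum_{k\in\mathbb Z}\alpha^{-k}\mathbf 1_{B_{r_k}}.$$
The substitution $v=\theta\alpha^{-k}$ gives $g=\int_1^\alpha g_\theta\,d\theta$. Moreover,
$$g_\theta(x)-\alpha g_\theta(x+e_1)=\sum_k\alpha^{-k}\big(\mathbf 1_{B_{r_k}}(x)-\mathbf 1_{B_{r_{k+1}}}(x+e_1)\big).$$
Taking positive parts term by term and using (3), we get $\int_1^\alpha H_1(g_\theta)\,d\theta\le H_1(g)$.

Thus $Y$ is a mixture of ball staircases and the point mass, whose privacy profiles at $\varepsilon$ average to at most $\delta_Y(\varepsilon)$. Assign to each component the point (expected loss, privacy profile at $\varepsilon$) in $\mathbb R^2$. The average of these points lies in their convex hull. By Carathéodory's theorem, it lies in a triangle spanned by three of them. Decrease its first coordinate until it meets an edge of the triangle. The corresponding mixture of two components has no larger expected loss and no larger privacy profile at $\varepsilon$ than $Y$. ∎

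### B.6 Proof of Corollary 3.7

We keep the notation of Appendix B.1. A reflection exchanges a radial density with its shift, so the divergences below do not depend on the order of the pair.

*(i)* For $\lambda>1$, let $D_{\lambda,\tau}(\varphi)$ be the Rényi divergence of order $\lambda$ between a radial density $\varphi$ and its shift by $\tau e_1$. Taylor's formula for $z^\lambda$ at $z=1$ gives (cf. Sason and Verdú, 2016)
$$e^{(\lambda-1)D_{\lambda,\tau}(\varphi)}-1=\lambda(\lambda-1)\int_1^\infty\big(\alpha^{\lambda-2}+\alpha^{-\lambda-1}\big)H_\tau(\varphi)\,d\alpha,$$
where $H_\tau$ is evaluated at the running value of $\alpha$. In particular, the worst shift for $g$ is $\tau=1$.

The density $f$ is $\rho$-zCDP because Rényi divergences are quasi-convex. Since $a$ does not depend on $\alpha$, we can integrate (7) and obtain
$$e^{(\lambda-1)D_{\lambda,1}(g)}\le1+3\big(e^{\lambda(\lambda-1)\rho}-1\big)\le e^{3\lambda(\lambda-1)\rho}.$$

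*(ii)* Say that a pair of distributions *dominates* another if its divergences $\int(dP-\alpha\,dQ)^+$, in both orders and for all $\alpha\ge1$, are at least those of the other. We use two standard facts (Dong et al., 2022). Domination is preserved by products. An adaptive composition of $k$ steps, each dominated by a fixed pair, is dominated by the $k$-fold product of that pair.

Write $T\varphi=\varphi(\cdot+e_1)$. By (3), the pair $(g,Tg)$ dominates every release with $Y$, so it suffices to bound its $k$-fold product.

Let $g_0=\min\{g,v\}$ and $m_0=1-\int g_0$. The third bound in (6) at $\alpha=1$ gives $m_0\le F(1)$. For every $\alpha\ge1$, the inequality $g_0(x)>\alpha g_0(y)$ forces $g_0(y)<v$. The proof of the first bound in (6) then gives $H_1(g_0)\le H_1(f)$. So $(f,Tf)$ dominates the pair obtained from $(g_0,Tg_0)$ by placing mass $m_0$ on a common extra point. Consequently,
$$\int\big(g^{\otimes k}-\alpha(Tg)^{\otimes k}\big)^+\le km_0+\int\big(g_0^{\otimes k}-\alpha(Tg_0)^{\otimes k}\big)^+\le km_0+\int\big(f^{\otimes k}-\alpha(Tf)^{\otimes k}\big)^+.$$
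The last pair is a mixture, over $k$ orthogonal transformations, of rotated output pairs for $k$ releases with $X$. By convexity, the last integral is at most $\delta$. ∎

## C Proofs for Section 4

### C.1 Proof of Proposition 4.1

The construction spends $\delta$ twice: on a valley that only short shifts can exploit, and on a truncation that only long shifts can exploit.

Fix $\eta\in(0,1/4)$ with $\beta:=(1-2\eta)^d>C+\kappa-1$. Put
$$R=2-\eta,\qquad V=|B_1|,\qquad W=|B_1\setminus(B_R-e_1)|>0,\qquad N=W/\delta.$$
For $\gamma\in(0,\eta/2)$, choose $\varepsilon$ so that $\alpha=N/|B_\gamma|$. Let the loss be $0$ on $[0,\gamma]$, $1$ on $(\gamma,R]$, and $\infty$ beyond $R$. Below, $o(1)$ refers to $\gamma\to0$ with $\delta$ fixed.

*A multimodal noise.* Define
$$\varphi(r)=\begin{cases}\alpha,&r<\gamma,\\ 1-\delta,&\gamma\le r<1-2\eta,\\ 1,&1-2\eta\le r<1+\gamma,\\ 1/\alpha,&1+\gamma\le r<R,\\ 0,&r\ge R.\end{cases}$$
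For small $\gamma$, we have $\alpha\varphi\ge1$ on $B_R$. For $\tau\le1$, we split $H_\tau(\varphi)$ according to $\|x\|$.

- Points of $B_\gamma$ contribute at most $\alpha\delta|B_\gamma|=W$. They contribute nothing if $\tau\ge1-2\eta+\gamma$.
- Points of $B_{1+\gamma}\setminus B_\gamma$ contribute at most $|B_{1+\gamma}\setminus(B_R-e_1)|=W+o(1)$. They contribute nothing if $\tau\le1-\eta-\gamma$.
- All other points contribute at most $|B_R|/\alpha=o(1)$.

Since $\gamma<\eta/2$, the first two contributions never occur together. Thus $\sup_{\tau\le1}H_\tau(\varphi)\le W+o(1)$. The mass of $\varphi$ tends to $N+V(1-\beta\delta)>N$. For small $\gamma$, its normalization is therefore $(\varepsilon,\delta)$-DP, and
$$L(\varepsilon,\delta)\le\frac{V(1-\beta\delta)}{N+V(1-\beta\delta)}+o(1).$$

*Unimodal noise.* Let $Y$ be unimodal and $(\varepsilon,C\delta)$-DP, with finite expected loss $p=\mathbb P[\|Y\|>\gamma]$. Then $Y$ is supported in the closed ball $B_R$. Let $w$ be its density at radius $1-\gamma$. Monotonicity gives $w\le p/(V-o(1))$. Consider the event
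$$A=B_\gamma\cup\big(B_{1-\gamma}\setminus(B_R-e_1)\big),$$
whose two parts are disjoint. We have
$$\mathbb P[Y\in A]\ge1-p+w\big(W-o(1)\big),\qquad\mathbb P[Y\in A+e_1]\le w|B_\gamma|.$$
Hence $C\delta\ge1-p-w(N-W+o(1))$. The error terms do not depend on $Y$, so
$$L^{\rm u}(\varepsilon,C\delta)\ge\frac{V(1-C\delta)}{N+V-W}-o(1).$$

As $\gamma\to0$, the ratio of the two bounds tends to
$$\frac{(1-\beta\delta)(N+V-W)}{(1-C\delta)(N+V-V\beta\delta)}=1-(1+\beta-C)\,\delta+O(\delta^2).$$
For small $\delta$, this is less than $1-\kappa\delta$. ∎

### C.2 Proof of Theorem 4.2

*(i)* Let $\phi$ and $\chi$ be densities on $\mathbb R$ that are constant on the unit intervals centered at $-2,\dots,2$ and vanish elsewhere. Their values on these intervals are
$$\phi:\ (0,\ 0.35,\ 0.3,\ 0.35,\ 0),\qquad\chi:\ (0.156,\ 0.172,\ 0.344,\ 0.172,\ 0.156).$$
For $Z\sim\phi$ and $|s|\le1$, let $\mu(s)=\mathbb E\log\big(\phi(Z)/\chi(Z+s)\big)$. The function $\mu$ is even. It is affine on $[0,1]$, because $Z+s$ moves to the next interval with probability $s$. Its endpoint values are
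$$\mu(0)=0.7\log\frac{0.35}{0.172}+0.3\log\frac{0.3}{0.344}<0.457,$$
$$\mu(1)=0.35\log\frac{0.35}{0.344}+0.3\log\frac{0.3}{0.172}+0.35\log\frac{0.35}{0.156}<0.457.$$
The logarithm inside the expectation always lies in $[-0.14,\,0.81]$.

Let $\zeta=e^{-d/1000}$, and let $X$ have density $f=(1-\zeta)\phi^{\otimes d}+\zeta\chi^{\otimes d}$. Then $\mathbb E\|X\|_\infty\le1.5+\zeta$. For $\|t\|_\infty\le1$ and independent $Z_i\sim\phi$, Hoeffding's inequality gives
$$\int\big(f(x)-e^\varepsilon f(x+t)\big)^+dx\le\zeta+\mathbb P\Big[\sum_{i=1}^d\log\frac{\phi(Z_i)}{\chi(Z_i+t_i)}>0.458\,d\Big]\le2e^{-2d/10^6}.$$

*(ii)* Let $Y$ be centrally unimodal and $(\varepsilon,\delta)$-DP, with $\mathbb E\|Y\|_\infty\le1.501$. Put $M=1.502$ and $\Omega=\{\|Y\|_\infty\le M\}$. By Markov's inequality, $\mathbb P[\Omega]\ge1/1502$.

Conditionally on $\Omega$, the noise is a mixture of uniform distributions on symmetric convex subsets of $[-M,M]^d$. By Brunn's concavity principle, each coordinate is then symmetric and unimodal on $[-M,M]$. Consequently,
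$$\mathbb P[\pm Y_i\ge2-M\mid\Omega]\le\frac{M-1}M<0.3343$$
for either sign.

For $z\in\mathbb R^d$, let $N(z)$ count the coordinates with $|z_i|\le M-1$. Fix $t\in\{-1,1\}^d$. If $|Y_i+t_i|\le M-1$, then $-t_iY_i\ge2-M$. So $\mathbb E[N(Y+t)\mid\Omega]\le0.3343\,d$, and Markov's inequality gives
$$\mathbb P[N(Y+t)\le0.336\,d\mid\Omega]\ge1/200.$$
Hence the event $A_t=\{z:\|z-t\|_\infty\le M,\ N(z)\le0.336\,d\}$ satisfies $\mathbb P[Y+t\in A_t]\ge3\cdot10^{-6}$.

If $z\in A_t$ and $|z_i|>M-1$, then $t_i$ is the sign of $z_i$. Each $z$ therefore belongs to at most $2^{0.336d}$ of the sets $A_t$. Averaging the DP inequality over $t\in\{-1,1\}^d$ yields
$$3\cdot10^{-6}\le e^{0.459d}\,2^{-0.664d}+\delta\le e^{-d/1000}+\delta.$$
For large $d$, this forces $\delta>10^{-6}$. ∎

### C.3 Proof of Proposition 4.3

Let $\pi(x)=(1-n|x|)^+$. Then
$$n|x|\ge1-\pi(x)+\sum_{j=2}^n(j-1)\big(\pi(x-j/n)+\pi(x+j/n)\big).$$
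Indeed, both sides are affine between consecutive multiples of $1/n$. They agree at the multiples in $[-1,1]$, and the right-hand side equals $1$ at all other multiples.

By DP, $\mathbb E\pi(X\pm j/n)\ge e^{-\varepsilon}(\mathbb E\pi(X)-\delta)^+$ for $j\le n$. The coefficients of these terms sum to $n(n-1)\ge e^\varepsilon$. Therefore
$$n\,\mathbb E|X|\ge1-\mathbb E\pi(X)+\big(\mathbb E\pi(X)-\delta\big)^+\ge1-\delta.\qquad∎$$
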